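\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title[A short proof of the lossy AEP for coloured random graphs]
{A Short Proof of the Lossy AEP for Sparse Coloured Random Graphs with Bounded Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

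\begin{abstract}
We give a short proof of Doku-Amponsah's lossy asymptotic equipartition property for networked data structures. Source and codeword are sparse coloured random graphs with prescribed, convergent colour and pair measures, and the distortion function is bounded. One coupling with independent Poisson vectors reduces the problem to the finite-dimensional G\"artner--Ellis theorem. The rate function in the original statement lacks a constraint on the source marginal; we show that it is needed and include it. We also show that no distortion level above the minimal one is exceptional.
\end{abstract}

\maketitle

\section{Introduction}

Let a network $x$ with $n$ coloured vertices be encoded by searching a random codebook for a network $y$ within distortion $d$ of it. The size of the codebook that this requires is governed by the probability that a single codeword succeeds. The generalized, or lossy, asymptotic equipartition property (AEP) says that for almost every source this probability is $e^{-nR(d)+o(n)}$, where $R(d)$ is a constrained minimum of relative entropy. For stationary processes see Dembo and Kontoyiannis \cite{DK02} and Harrison \cite{Ha08}. The version for sparse coloured random graphs with given colour and pair measures, and bounded distortion, is the main theorem of Doku-Amponsah \cite{DA16}. Our purpose is to prove it simply. Its statement needs one correction, which is explained in Remark~\ref{rem}.

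The proof in \cite{DA16} goes through a large deviation principle (LDP) for empirical neighbourhood measures. Following \cite{DA14}, it couples the graph to an allocation of balls to bins and applies the method of types. That method needs Stirling estimates on an infinite alphabet and, from Doku-Amponsah and M\"orters \cite{DM10}, a bound on the number of types and an approximation of arbitrary measures by types. Arguments from \cite{DK02} then give the AEP. Far more general LDPs for neighbourhood measures, with correspondingly longer proofs, are in \cite{BC15,RY23,CRY26}.

We use none of these results. We couple the graph to $n$ \emph{independent} Poisson neighbourhoods, in such a way that the graph is independent of their colour and degree totals, and agrees with them at most vertices whenever these totals are \emph{approximately} right. The exact constraints on the graph then never have to be imposed on the independent model, and all that remains is a sum of independent vectors in $\R^k$. The edge-by-edge coupling with balls in bins is due to Boucheron, Gamboa and L\'eonard \cite{BGL02}, and its coloured form to \cite{DA14}. What we add to it is the tolerance for wrong totals. Representing occupancy numbers as conditioned Poisson variables is classical, and is used for large deviations in \cite{BGL02,GKP12}. Our treatment of independent letters, and of the block rates $R_n$, follows the pattern of \cite[Section~2]{DK02}.

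Section~\ref{sec:main} states the main result, Theorem~\ref{main}, and evaluates the rate for a metabolic network. Section~\ref{sec:ldp} states two LDPs, Theorems~\ref{graph} and~\ref{indep}, and constructs the coupling. Section~\ref{sec:proofs} proves the three theorems, quoting only textbook facts.

\section{Generalized AEP for Coloured Random Graphs}\label{sec:main}

\subsection{Main Result}

For a countable set $\cA$, let $\cM(\cA)$ be the space of probability measures on $\cA$ with the weak topology. We write $\langle f,\nu\rangle$ for an integral, $\nu_1,\nu_2$ for the marginals of a measure on a product, $H(\cdot\|\cdot)$ for relative entropy, and $|\cdot|$ for the $\ell^1$ norm of a vector or measure. All LDPs have speed $n$, and $\inf\emptyset=\infty$.

Let $\cX$ be a finite set of colours and $\cS=\cX\times\{0,1,2,\dots\}^{\cX}$. In a coloured simple graph $x$ on $V=\{1,\dots,n\}$, the neighbourhood of $v$ is $\cB_x(v)=(x(v),L_x(v))\in\cS$, where $x(v)$ is the colour of $v$ and $L_x(v)$ lists the number of its neighbours of each colour. Put
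\[
\mu_x=\frac1n\sum_{v\in V}\delta_{\cB_x(v)},\qquad
\phi(a,\ell)=(\delta_a,\ \delta_a\otimes\ell)\in\R^{\cX}\times\R^{\cX\times\cX},\qquad
\Phi(\mu)=\langle\phi,\mu\rangle .
\]
The components of $\Phi(\mu_x)$ are the empirical colour and pair measures of $x$. Thus $\Phi(\mu_x)=(\sigma_n,\pi_n)$ says that $x$ has $n\sigma_n(a)$ vertices of colour $a$, and $n\pi_n(a,b)/(1+\one\{a=b\})$ edges between the colours $a$ and $b$.

Throughout, we fix a convergent sequence
\[
t_n=(\sigma_n,\pi_n)\longrightarrow t=(\sigma,\pi)
\]
for which the sets $\cG_n=\{x:\Phi(\mu_x)=t_n\}$ are nonempty. The source $X_n$ and the codeword $Y_n$ are independent coloured random graphs conditioned to lie in $\cG_n$. Before conditioning, colours are i.i.d.\ and edges appear independently with probabilities that depend on the colours of their ends. All graphs in $\cG_n$ are therefore equally likely, so the laws $P_n$ of $X_n$ and $Q_n$ of $Y_n$ are both uniform on $\cG_n$. The joint law of $X_1,X_2,\dots$ is arbitrary. Define $\cK\in\cM(\cS)$ by
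\[
\cK(a,\ell)=\sigma(a)\prod_{b\in\cX}e^{-\pi(a,b)/\sigma(a)}\frac{[\pi(a,b)/\sigma(a)]^{\ell(b)}}{\ell(b)!}.
\]
For this to make sense we assume that $\pi(a,\cdot)=0$ if $\sigma(a)=0$, and in that case put $\cK(a,\cdot)=0$. Then $\Phi(\cK)=t$.

Given $\rho:\cS\times\cS\to[0,\infty)$, the distortion and the distortion ball are
\[
\rho^{(n)}(x,y)=\frac1n\sum_{v\in V}\rho\big(\cB_x(v),\cB_y(v)\big),\qquad
B(x,d)=\{y\in\cG_n:\rho^{(n)}(x,y)\le d\}.
\]
With $\nu$ ranging over $\cM(\cS\times\cS)$ and $\Gamma$ over $\cM(\cG_n\times\cG_n)$, let
\begin{align}
I_\rho(z)&=\inf\big\{H(\nu\|\cK\otimes\cK):\ \nu_1=\cK,\ \Phi(\nu_2)=t,\ \langle\rho,\nu\rangle=z\big\},\label{rate}\\
R(d)&=\inf_{z\le d}I_\rho(z),\notag\\
R_n(d)&=\inf\big\{\tfrac1nH(\Gamma\|P_n\otimes Q_n):\ \Gamma_1=P_n,\ \langle\rho^{(n)},\Gamma\rangle\le d\big\}.\notag
\end{align}
Finally, put $d_{av}=\langle\rho,\cK\otimes\cK\rangle$ and $d^{(n)}_{\min}=\me\min_{y\in\cG_n}\rho^{(n)}(X_n,y)$.

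\begin{theorem}\label{main}
In the setting above, suppose that $\rho$ is bounded.
\begin{itemize}
\item[(i)] For almost every realization $(x_n)$ of $(X_n)$, the variables $\rho^{(n)}(x_n,Y_n)$ satisfy an LDP with the deterministic, convex, good rate function $I_\rho$.
\item[(ii)] The limit $d_{\min}=\lim_n d^{(n)}_{\min}$ exists and equals $\inf\{d:R(d)<\infty\}$. Almost surely, for every $d\ne d_{\min}$, and in particular for every $d\in(d_{\min},d_{av})$,
\[
\lim_{n\to\infty}-\frac1n\log Q_n\big(B(X_n,d)\big)=R(d)=\lim_{n\to\infty}R_n(d).
\]
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with {\cite[Theorem~2.1]{DA16}}]\label{rem}
The rate function printed there asks only that $\nu$ be consistent and have colour marginals $\sigma$. With consistency as defined in \cite{DM10}, this is \eqref{rate} with $\nu_1=\cK$ weakened to $\Phi(\nu_1)=t$. Part~(i) is false for that function. Take one colour, $\pi=1$, and let $\rho(\beta,\gamma)$ indicate that $\beta$ has degree $0$. Then $\rho^{(n)}(x_n,Y_n)$ does not depend on $Y_n$ and tends to $e^{-1}$ by Lemma~\ref{slln}, so the rate at $0$ is infinite. Yet $\nu=\delta_1\otimes\cK$, with $\delta_1$ the point mass at degree $1$, meets the weaker constraints at $z=0$ and has relative entropy $1$. The printed function is the correct rate when the source is averaged rather than fixed. We prove this too, in Theorem~\ref{graph}(b).

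The constraints in the infima defining $R$ and $R_n$ are not written out in \cite{DA16}, and the formula for $d_{av}$ there contains a free parameter. For $R_n$ and $d_{av}$ we use the definitions of \cite{DK02}, on which that paper is modelled. Lastly, \cite{DA16} assumes that $d^{(n)}_{\min}$ converges and allows an exceptional point $d_{\min}^\infty$ in $(d_{\min},d_{av})$. Part~(ii) needs neither proviso.
\end{remark}

\subsection{Application}

Following \cite{DA16}, view a metabolic network as a graph whose vertices are coloured \emph{substrate} or \emph{product}, in limiting proportions $p\in(0,1)$ and $1-p$. Let $\rho((a,\ell),(a',\ell'))=\one\{a\ne a'\}$, so that the distortion is the fraction of misclassified units. Under any $\nu$ allowed in \eqref{rate}, the two colours have joint law
\[
\omega_z=\begin{pmatrix}p-z/2&z/2\\ z/2&1-p-z/2\end{pmatrix}.
\]
Hence $H(\nu\|\cK\otimes\cK)\ge H(\omega_z\|\sigma\otimes\sigma)$, with equality for $\nu=\omega_z(a,a')\cK(\ell\,|\,a)\cK(\ell'\,|\,a')$. So $d_{\min}=0$, and $R(d)=H(\omega_d\|\sigma\otimes\sigma)$ for $0<d\le d_{av}=2p(1-p)$.

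\section{LDP for the Distortion of Coloured Random Graphs}\label{sec:ldp}

From now on $\rho$ is bounded, and after rescaling $0\le\rho\le1$. The main theorem follows from part~(a) of the next result. Part~(b) is included only for Remark~\ref{rem}.

\begin{theorem}\label{graph}
\textup{(a)} Let $\beta^n_1,\dots,\beta^n_n\in\cS$ be deterministic, with $\frac1n\sum_v\delta_{\beta^n_v}\to\mu$ in $\cM(\cS)$. Then $W_n=\frac1n\sum_v\rho(\beta^n_v,\cB_{Y_n}(v))$ satisfies an LDP with convex, good rate function
\[
z\mapsto\inf\big\{H(\nu\|\mu\otimes\cK):\ \nu_1=\mu,\ \Phi(\nu_2)=t,\ \langle\rho,\nu\rangle=z\big\}.
\]
\textup{(b)} Under $P_n\otimes Q_n$, the variables $\rho^{(n)}(X_n,Y_n)$ satisfy an LDP with convex, good rate function
\[
z\mapsto\inf\big\{H(\nu\|\cK\otimes\cK):\ \Phi(\nu_1)=\Phi(\nu_2)=t,\ \langle\rho,\nu\rangle=z\big\}.
\]
\end{theorem}

We deduce it from a standard form of Cram\'er's theorem, whose proof we include.

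\begin{theorem}\label{indep}
Let $\cA,\cC$ be countable. Let $\beta_1^n,\dots,\beta^n_n\in\cA$ satisfy $\frac1n\sum_v\delta_{\beta^n_v}\to\mu$ in $\cM(\cA)$, and let $\xi_1,\xi_2,\dots$ be i.i.d.\ with law $\kappa\in\cM(\cC)$. Suppose that $f:\cA\times\cC\to\R^k$ obeys $|f(\beta,\gamma)|\le g(\gamma)$, where $\langle e^{ug},\kappa\rangle<\infty$ for all $u>0$. Then $S_n=\frac1n\sum_vf(\beta^n_v,\xi_v)$ satisfies an LDP with convex, good rate function
\[
J(w)=\inf\big\{H(\nu\|\mu\otimes\kappa):\ \nu_1=\mu,\ \langle f,\nu\rangle=w\big\}.
\]
\end{theorem}

The link between the two theorems is a coupling. Let $\xi=(\xi_v)_{v\in V}$ be i.i.d.\ with law $\cK$, and put
\[
T_n=\frac1n\sum_{v\in V}\phi(\xi_v),\qquad \Delta_n=\#\{v\in V:\cB_{Y_n}(v)\ne\xi_v\}.
\]

\begin{lemma}\label{coupling}
For all $\eps,M>0$ there is $\delta\in(0,\eps)$ such that, for all large $n$, there is a coupling of $Y_n$ and $\xi$ in which $Y_n$ is independent of $T_n$ and
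\[
\prob\{\Delta_n>\eps n,\ |T_n-t|\le\delta\}\le e^{-Mn}.
\]
\end{lemma}

\begin{proof}
Let $s$ be the least positive value of $\sigma$ and let $c=\sup_n|\pi_n|$, so that $Y_n$ has at most $cn$ edges. Choose $\delta\le\min\{\eps/4,s/2\}$ so small that $p=12\delta/s^2$ satisfies $2^cp^{\eps/8}\le e^{-M}$. Let $n$ be so large that $|t_n-t|\le\delta$ and $1+2c\le\delta n$.

For each possible value $\tau=(\sigma',\pi')$ of $T_n$ we couple $Q_n$ with the law of $\xi$ given $T_n=\tau$. The graph then has law $Q_n$ whatever $\tau$ is, so it is independent of $T_n$. If $|\tau-t|>\delta$, any coupling will do. Suppose that $|\tau-t|\le\delta$, so that $|\tau-t_n|\le2\delta$.

Independent Poisson variables conditioned on their sum are multinomial. Given $T_n=\tau$, we may therefore generate $\xi$ as follows. Split $V$ uniformly at random into colour classes $V'_a$ of sizes $n\sigma'(a)$. For each ordered pair $(a,b)$, throw $n\pi'(a,b)$ balls labelled $b$ independently and uniformly into $V'_a$. Then $\xi_v$ records the colour of $v$ and its number of balls of each label. Note that $\pi'(a,b)=0$ if $\pi(a,b)=0$. We run this construction alongside that of $Y_n$.

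\emph{Colours.} Fix colourings with class sizes $n\sigma_n$ and $n\sigma'$ that differ at $n|\sigma_n-\sigma'|/2\le\delta n$ vertices, and apply the same uniform permutation to both. This gives the classes $V_a$ of $Y_n$ and $V_a'$ of $\xi$. Call a vertex \emph{recoloured} if its two colours differ.

\emph{Edges.} For each unordered pair of colours $\{a,b\}$, add the required edges to $Y_n$ one at a time, choosing $(u,v)$ uniformly from
\[
A=\{(u,v)\in V_a\times V_b:\ u\ne v\text{ and $uv$ is not yet an edge}\}.
\]
The resulting graph is uniform on $\cG_n$. If $\pi(a,b)>0$, choose at the same step $(u',v')$ uniformly from $A'=V'_a\times V'_b$, and put a ball labelled $b$ at $u'$ and one labelled $a$ at $v'$. Given the past, couple the two choices maximally, and say that the step \emph{fails} if they differ. Since $A'$ does not depend on earlier steps, the balls are independent and uniform. A pair in $A\triangle A'$ contains a recoloured vertex, or is a loop, or is already an edge. So, given the past, a step fails with probability
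\[
1-\frac{\#(A\cap A')}{\max\{\#A,\#A'\}}\le\frac{\#(A\triangle A')}{\#A'}\le\frac{2\delta n^2+n+2cn}{(sn/2)^2}\le p .
\]

\emph{Totals.} If $\pi(a,b)>0$, there are now $n\pi_n(a,b)$ balls labelled $b$ in $V'_a$. Remove the last ones, or throw new ones, until there are $n\pi'(a,b)$. Now $\xi$ has the required law.

The recoloured vertices, those affected by this last adjustment, and the ends of edges with $\pi(a,b)=0$ number at most $n|\tau-t_n|\le\eps n/2$ in all. Any other vertex has $\cB_{Y_n}(v)=\xi_v$, unless it is one of the at most four vertices of a failed step. Hence $\Delta_n>\eps n$ forces more than $\eps n/8$ failures. Any $j$ specified steps all fail with probability at most $p^j$, and there are at most $2^{cn}$ sets of steps. Therefore
\[
\prob\{\Delta_n>\eps n\mid T_n=\tau\}\le2^{cn}p^{\eps n/8}\le e^{-Mn}.\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{main}, \ref{graph} and \ref{indep}}\label{sec:proofs}

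We use the following textbook facts; see \cite{DZ98}. A star denotes the Legendre transform.
\begin{itemize}
\item \emph{G\"artner--Ellis theorem.} If $\frac1n\log\me e^{n\theta\cdot S_n}$ converges for every $\theta\in\R^k$ to a finite, differentiable function $\Lambda(\theta)$, then $S_n$ satisfies an LDP with good rate function $\Lambda^*$.
\item \emph{Duality.} A convex, lower semicontinuous $J:\R^k\to[0,\infty]$ equals $J^{**}$.
\item \emph{Varadhan's lemma.} If $W_n\in[0,1]$ satisfies an LDP with good rate function $I$, then $\frac1n\log\me e^{n\theta W_n}\to I^*(\theta)$ for all $\theta\in\R$.
\item \emph{Relative entropy.} The function $H(\cdot\|\eta)$ is convex, has compact level sets, and satisfies Pinsker's inequality $H(\nu\|\eta)\ge2(\nu(A)-\eta(A))^2$. For $h$ bounded below,
\begin{equation}\label{entropy}
\langle h,\nu\rangle\le H(\nu\|\eta)+\log\langle e^h,\eta\rangle .
\end{equation}
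\end{itemize}

\subsection{Proof of Theorem \ref{indep}}

Let $\Lambda_\beta(\theta)=\log\langle e^{\theta\cdot f(\beta,\cdot)},\kappa\rangle$. As $|f|\le g$, this function and its gradient are locally bounded in $\theta$, uniformly in $\beta$. Hence
\[
\frac1n\log\me e^{n\theta\cdot S_n}=\frac1n\sum_v\Lambda_{\beta^n_v}(\theta)\longrightarrow\Lambda(\theta):=\sum_\beta\mu(\beta)\Lambda_\beta(\theta),
\]
and $\Lambda$ is finite and differentiable. The LDP holds with rate function $\Lambda^*$. Since $J$ is convex, by duality it remains to show that $J$ is lower semicontinuous and that $J^*=\Lambda$.

On the compact set $\{\nu:\nu_1=\mu,\ H(\nu\|\mu\otimes\kappa)\le c\}$, inequality \eqref{entropy} gives, for $u,r>0$,
\[
\langle g\one\{g>r\},\nu_2\rangle\le u^{-1}\big(c+\log\langle e^{ug\one\{g>r\}},\kappa\rangle\big).
\]
The right side tends to $c/u$ as $r\to\infty$, and $u$ is arbitrary. So $g$ is uniformly integrable over this set, and $\nu\mapsto\langle f,\nu\rangle$ is continuous on it. The image is compact for every $c$, so $J$ is lower semicontinuous.

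Let $\nu^\theta(\beta,\gamma)=e^{\theta\cdot f(\beta,\gamma)-\Lambda_\beta(\theta)}\mu(\beta)\kappa(\gamma)$, which has first marginal $\mu$ and finite relative entropy with respect to $\mu\otimes\kappa$. For every $\nu$ with these two properties,
\[
\theta\cdot\langle f,\nu\rangle-H(\nu\|\mu\otimes\kappa)=\Lambda(\theta)-H(\nu\|\nu^\theta).
\]
Taking the supremum over $\nu$ gives $J^*=\Lambda$.\qed

\subsection{Proof of Theorem \ref{graph}}

(a) Let $Z_n=\frac1n\sum_v\rho(\beta_v^n,\xi_v)$. Poisson variables have all exponential moments, so Theorem~\ref{indep} applies with $\kappa=\cK$ and $f(\beta,\gamma)=(\rho(\beta,\gamma),\phi(\gamma))$. It gives an LDP for $(Z_n,T_n)$ with a convex, good rate function $J$. The rate function claimed for $W_n$ is $J(\cdot,t)$, which is thus convex and good.

Fix $z\in\R$ and $\eps,M>0$. Take the coupling of Lemma~\ref{coupling} and let $E=\{|T_n-t|\le\delta\}$. Since $|W_n-Z_n|\le\Delta_n/n$, and $W_n$ is independent of $E$,
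\begin{equation}\label{sandwich}
\begin{aligned}
\prob\{|Z_n-z|<\eps,\ E\}-e^{-Mn}&\le\prob\{|W_n-z|<2\eps\}\,\prob(E)\\
&\le\prob\{|Z_n-z|\le3\eps,\ E\}+e^{-Mn}.
\end{aligned}
\end{equation}
By the law of large numbers, $\prob(E)\to1$. Apply the LDP for $(Z_n,T_n)$ to the outer terms, recall that $\delta<\eps$, and let $M\to\infty$. This gives
\begin{align*}
\liminf_n\tfrac1n\log\prob\{|W_n-z|<2\eps\}&\ge-J(z,t),\\
\limsup_n\tfrac1n\log\prob\{|W_n-z|<2\eps\}&\le-\inf\{J(z',t'):|z'-z|\le3\eps,\ |t'-t|\le\eps\}.
\end{align*}
The first line is the lower bound for open sets. The infimum in the second tends to $J(z,t)$ as $\eps\to0$, by lower semicontinuity. As $W_n\in[0,1]$, a finite covering gives the upper bound for closed sets.

(b) Couple $X_n$ to a second i.i.d.\ sequence $\xi'$, with totals $T_n'$, independently of $(Y_n,\xi)$, using Lemma~\ref{coupling} both times with $\eps/2$ and $M+1$. Then \eqref{sandwich} holds for $W_n=\rho^{(n)}(X_n,Y_n)$, $Z_n=\frac1n\sum_v\rho(\xi'_v,\xi_v)$ and $E=\{|T'_n-t|\le\delta,\ |T_n-t|\le\delta\}$. Theorem~\ref{indep}, with $\cA$ a single point and $\kappa=\cK\otimes\cK$, gives the LDP for $(Z_n,T_n',T_n)$, and we conclude as in~(a).\qed

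\subsection{Proof of Theorem \ref{main}}

Call a sequence $x_n\in\cG_n$ \emph{typical} if $|\mu_{x_n}-\cK|\to0$. Put $d_*=\inf\{d:R(d)<\infty\}$. Since $\nu=\cK\otimes\cK$ gives $I_\rho(d_{av})=0$, we have $0\le d_*\le d_{av}$.

\begin{lemma}\label{slln}
Almost surely, $(X_n)$ is typical.
\end{lemma}

\begin{proof}
Fix $\gamma\in\cS$. Apply Theorem~\ref{graph}(a) to a constant array $\beta_v^n$ and the distortion function $(\beta,\beta')\mapsto\one\{\beta'=\gamma\}$. As $P_n=Q_n$, this gives an LDP for $\mu_{X_n}(\gamma)$. By Pinsker's inequality its rate at $z$ is at least $2(z-\cK(\gamma))^2$. The Borel--Cantelli lemma shows that $\mu_{X_n}(\gamma)\to\cK(\gamma)$ almost surely. Since $\cS$ is countable, Scheff\'e's lemma finishes the proof.
\end{proof}

The next lemma identifies $d_{\min}$, and so rules out an exceptional point.

\begin{lemma}\label{dmin}
If $(x_n)$ is typical and $y_n\in\cG_n$, then $\liminf_n\rho^{(n)}(x_n,y_n)\ge d_*$.
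\end{lemma}

\begin{proof}
We trim the measure $\cL_n=\frac1n\sum_v\delta_{(\cB_{x_n}(v),\cB_{y_n}(v))}$ and then complete it to one allowed in \eqref{rate}. Fix $\eps\in(0,1)$, and define a measure on the support of $\cL_n$ by
\[
\lambda(\beta,\gamma)=(1-\eps)\min\Big\{1,\frac{\cK(\beta)}{\mu_{x_n}(\beta)}\Big\}\,\one\{\cK(\gamma)>0\}\,\cL_n(\beta,\gamma).
\]
Then $\lambda\le\cL_n$ and $\lambda_1\le\cK$. Observe that $\cK(\gamma)>0$ exactly when the nonnegative integer vector $\phi(\gamma)$ vanishes in every coordinate in which $t$ does. As $\Phi(\mu_{y_n})\to t$, it follows that $\mu_{y_n}\{\cK=0\}\to0$. Together with typicality, this shows that the missing mass $m=1-|\lambda|$ tends to $\eps$.

The vector $(\sigma',\pi')=t-\Phi(\lambda_2)$ vanishes where $t$ does. For large $n$ it is positive elsewhere, being at least $t-(1-\eps)t_n$. So it equals $\Phi(q)$ for a measure $q$ of mass $m$ on a finite subset of $\{\cK>0\}$: give colour $a$ the mass $\sigma'(a)$ and, when this is positive, let each $\ell(b)$ be $\pi'(a,b)/\sigma'(a)$ rounded up or down at random so as to preserve its mean. Put
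\[
\nu=\lambda+m^{-1}(\cK-\lambda_1)\otimes q .
\]
Then $\nu_1=\cK$ and $\Phi(\nu_2)=t$. Also $H(\nu\|\cK\otimes\cK)<\infty$, because $\nu(\beta,\gamma)\le\cK(\beta)$ and $\nu_2$ is supported on a finite subset of $\{\cK>0\}$. Hence $d_*\le\langle\rho,\nu\rangle\le\rho^{(n)}(x_n,y_n)+m$. Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

(i) For typical $(x_n)$, this is Theorem~\ref{graph}(a) with $\beta^n_v=\cB_{x_n}(v)$ and $\mu=\cK$. Now apply Lemma~\ref{slln}.

\smallskip
(ii) Let $(x_n)$ be typical. The function $R$ is convex and nonincreasing. It is infinite below $d_*$, and finite and continuous above $d_*$. By the LDP in~(i), all limit points of $-\frac1n\log Q_n(B(x_n,d))$ lie between $R(d)$ and $\inf_{z<d}I_\rho(z)=R(d-)$. Therefore
\begin{equation}\label{aep}
-\tfrac1n\log Q_n\big(B(x_n,d)\big)\longrightarrow R(d)\qquad\text{for all }d\ne d_*.
\end{equation}
In particular, $B(x_n,d)$ is eventually nonempty when $d>d_*$. With Lemma~\ref{dmin} this gives $\min_y\rho^{(n)}(x_n,y)\to d_*$. By bounded convergence $d^{(n)}_{\min}\to d_*$, so $d_{\min}=d_*$.

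It remains to show that $R_n(d)\to R(d)$. If $d<d_*$, then $d<d^{(n)}_{\min}$ for large $n$, and $R_n(d)=\infty=R(d)$. Let $d>d_*$.

For the upper bound, take $d'\in(d_*,d)$ and $r>R(d')$. By \eqref{aep}, the set $G_n$ of those $x$ with $Q_n(B(x,d'))\ge e^{-nr}$ has $P_n(G_n)\to1$. Draw $x$ from $P_n$. Then draw $y$ from $Q_n(\,\cdot\mid B(x,d'))$ if $x\in G_n$, and from $Q_n$ otherwise. The joint law has relative entropy at most $nr$, and mean distortion at most $d'+1-P_n(G_n)$, which is eventually below $d$. So $\limsup_nR_n(d)\le r$. Letting $r\downarrow R(d')$ and $d'\uparrow d$ gives $\limsup_nR_n(d)\le R(d)$.

For the lower bound, let $\theta\le0$ be the slope of a supporting line of $R$ at $d$. Then $I_\rho(z)\ge R(z)\ge R(d)+\theta(z-d)$ for all $z$, so $I_\rho^*(\theta)\le\theta d-R(d)$. For any $\Gamma$ allowed in $R_n(d)$, apply \eqref{entropy} to $\Gamma(\,\cdot\mid x)$ and $Q_n$, with $h=n\theta\rho^{(n)}(x,\cdot)$, and average over $x$. This yields
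\[
R_n(d)\ge\theta d-\me\Big[\tfrac1n\log\big\langle e^{n\theta\rho^{(n)}(X_n,\cdot)},Q_n\big\rangle\Big].
\]
By (i), Varadhan's lemma and bounded convergence, the right side tends to $\theta d-I_\rho^*(\theta)\ge R(d)$.\qed

\end{document}
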